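# What can be estimated in the presence of atoms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha and Ramdas (2025) estimate functionals of the continuous part of a discrete-continuous mixture by deleting repeated observations and running a method designed for continuous data. We ask whether everything that can be consistently estimated from continuous data remains estimable, by this or any other method, once countably many atoms are mixed in. The answer is no, and we determine exactly what survives. On any class of continuous positive densities on a cube, a functional survives if and only if it changes little when a small amount of mass is *added* to the density. We also give a necessary and sufficient condition for arbitrary classes of densities. Shannon entropy, mutual information and Kullback–Leibler divergence do not survive, even for smooth positive densities, and no nontrivial hypothesis in a convex class can be consistently tested. Finally, tail assumptions on the atom masses obey a dichotomy: each one either restores every functional that is estimable from continuous data, or restores none of those that were lost.

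## 1 Introduction

Most nonparametric methods for densities and their functionals assume that the data have a Lebesgue density. Saha and Ramdas (2025) proposed a simple way to accommodate atoms. Suppose that

$$X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}(1-\pi)F+\pi H, \tag{1.1}$$

where $F$ has density $f$, $H$ is an unknown discrete distribution with countable support, and $\pi\in[0,1)$ is unknown. Their *wrapper* passes to an existing estimator only the list

$$\mathcal U_n=(X_i : X_i\text{ occurs exactly once among }X_1,\dots,X_n).$$

They prove consistency, for every $H$, of the wrapped kernel density estimator (KDE) and of wrapped influence-function estimators of Lipschitz integral functionals. They also suggest a broader principle: the device applies to any underlying method and needs no assumptions beyond those of the continuous case.

This raises a question about the model itself. *Which functionals $T(f)$ can be consistently estimated from (1.1)? Are they the same as when $\pi=0$?*

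One might expect them to be the same, since only $o(n)$ atoms remain in $\mathcal U_n$. However, a cloud of very light atoms looks like a small continuous component until the sample is large enough to produce ties. A single $H$ can contain infinitely many such clouds, each misleading the estimator at a different sample size. These clouds can imitate the addition of mass to $f$, but not its removal. We show that this is the only obstruction.

### 1.1 Related works

#### 1.1.1 Estimation with mixed discrete-continuous observations

The closest work is Saha and Ramdas (2025), which gives sufficient conditions for particular estimators. Our negative results limit their general principle but do not contradict their theorems. Anevski et al. (2017) estimate the masses of the discrete part. Gao et al. (2017) estimate the mutual information of the whole mixed law, which is a different target from ours.

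#### 1.1.2 Existence of consistent tests and estimators

Le Cam and Schwartz (1960) characterized consistent estimability abstractly, through a uniform structure on the whole model. Dembo and Peres (1994) showed that hypotheses contained in disjoint weakly $F_\sigma$ sets can be consistently distinguished, with a converse when each law has a density in some $L^p$, $p>1$. Later criteria appear in Ermakov (2017), Kleijn (2022) and Boeken et al. (2026). Larsson et al. (2026) characterize the existence of nontrivial tests without a dominating measure.

We use the Le Cam–Schwartz topology. Our task is to eliminate the undominated nuisance parameter $H$ and obtain a condition on $T$ and the densities alone. The usual obstruction, discontinuity in total variation (see Cholaquidis et al., 2023), cannot detect the effect of atoms, because $f$ depends continuously on the mixed law in that metric.

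#### 1.1.3 Robust estimation

Our condition is built from the contamination neighborhoods of Huber (1964). It is a one-sided relative of Hampel's (1971) qualitative robustness. Donoho (1988) showed that many density functionals admit only one-sided inference with uniform guarantees. Here the data law is fixed and only pointwise consistency is required.

#### 1.1.4 Slow convergence and learning in the limit

Building one bad distribution at infinitely many scales is standard in slow-rate theorems (Devroye, 1983; Antos and Kontoyiannis, 2001). Our necessity proof also adapts the locking-sequence idea of Blum and Blum (1975). Our general estimator enumerates hypotheses, as in Cover (1973) and Angluin (1980). The dichotomy in Section 4 is modeled on the link between nonmeager filters and unbounded families of sequences (Talagrand, 1980).

### 1.2 Our contributions and paper outline

- For continuous positive densities on a cube, we characterize estimability with atoms by a one-sided continuity condition. A single plug-in rule estimates every estimable functional (Theorem 2.2).
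- For arbitrary classes of densities, we give a necessary and sufficient condition with no smoothness or integrability assumption. Atoms are exactly as harmful as Huber contamination that vanishes arbitrarily slowly (Theorem 3.2).
- We prove an all-or-nothing law for tail assumptions on the atom masses (Theorem 4.2).
- We apply these results to integral functionals, divergences, tests, confidence intervals and location families (Section 5).

Sections 2, 3 and 4 contain the three theorems, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Continuous positive densities in the presence of atoms

Let $\mathcal X\subseteq\mathbb R^d$ be closed, and let $\mathcal F$ be a nonempty class of Lebesgue densities on $\mathcal X$. We identify densities $f,g$ with their laws $F,G$. A functional is any map $T$ from $\mathcal F$ to a separable metric space with metric $\rho$. Estimators are measurable and may be randomized.

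We call $T$ *estimable with atoms* if some sequence $T_n(X_1,\dots,X_n)$ converges in probability to $T(f)$ under (1.1), for every $f\in\mathcal F$, every $\pi\in[0,1)$ and every discrete $H$ on $\mathcal X$. We call it *estimable without atoms* if this is required only for $\pi=0$.

**Definition 2.1.** $T$ is *Huber continuous* if, for every $f\in\mathcal F$,

$$\lim_{\varepsilon\downarrow0}\ \sup\{\rho(T(g),T(f)) : g\in\mathcal F,\ g\ge(1-\varepsilon)f\}=0.$$

Since $g\ge(1-\varepsilon)f$ implies $\|g-f\|_1\le2\varepsilon$, every $L^1$-continuous functional is Huber continuous.

Write $\mathcal F_\infty$ for the class of all $C^\infty$, strictly positive densities on $[0,1]^d$. With $\varphi_h$ the $N(0,h^2)$ density, define the reflected Gaussian kernel and the corresponding wrapped KDE by

$$K_h(x,y)=\prod_{i=1}^d\sum_{z\in\mathbb Z}\big[\varphi_h(x_i-y_i+2z)+\varphi_h(x_i+y_i+2z)\big],\qquad \hat f_n=\frac1{|\mathcal U_n|}\sum_{y\in\mathcal U_n}K_{h_n}(\cdot,y). \tag{2.1}$$

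Set $\hat f_n\equiv1$ if $\mathcal U_n$ is empty.

**Theorem 2.2.** *Let $\mathcal F$ be any class of continuous, strictly positive densities on $[0,1]^d$. Then $T$ is estimable with atoms if and only if it is Huber continuous.*

*Moreover, there is one $\mathcal F$-valued estimator $\hat f_n$, computed from $\mathcal U_n$, such that $T(\hat f_n)\to T(f)$ almost surely for every such $T$ and all $f,\pi,H$. If $\mathcal F\supseteq\mathcal F_\infty$, one may take (2.1) with $h_n\to0$ and $nh_n^d/\log n\to\infty$.*

Consider, for example, a bounded Hölder class $\Sigma(s,L,B_0,B)$ on the cube, as used by Saha and Ramdas, whose members satisfy $0<B_0<f<B$. Within this class $L^1$ convergence implies uniform convergence, by Arzelà–Ascoli. Huber continuity is therefore the same as $L^1$ continuity, so exactly the $L^1$-continuous functionals are estimable with atoms.

## 3 Arbitrary classes of densities

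Without positivity and continuity, Huber continuity remains necessary but is no longer sufficient (Example 5.5). It must hold uniformly on each of countably many pieces of $\mathcal F$.

### 3.1 Preliminaries

For a probability measure $Q$ on $\mathcal X$, write $Q^m\phi=\int\phi\,dQ^{\otimes m}$. The *Le Cam–Schwartz topology* is the weakest topology making $Q\mapsto Q^m\phi$ continuous for every $m$ and every Borel $\phi:\mathcal X^m\to[0,1]$. It lies between the weak and total variation topologies.

For a set $\mathcal G$ of probability measures and $\varepsilon\in(0,1)$, put

$$N_\varepsilon(\mathcal G)=\{Q : Q\ge(1-\varepsilon)P\text{ for some }P\in\mathcal G\},\qquad W_\varepsilon(\mathcal G)=\mathcal F\cap\overline{N_\varepsilon(\mathcal G)}.$$

Here $Q$ ranges over all probability measures on $\mathcal X$, and the closure is in the Le Cam–Schwartz topology.

**Definition 3.1.** $T$ is *Huber stable* if, for every $\eta>0$, there are sets $\mathcal F_1,\mathcal F_2,\dots$ with union $\mathcal F$ and numbers $\varepsilon_j\in(0,1)$ such that

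$$\operatorname{diam}T\big(W_{\varepsilon_j}(\mathcal F_j)\big)\le\eta\quad\text{for all }j.$$

Huber stability implies Huber continuity: if $f\in\mathcal F_j$, $g\in\mathcal F$ and $g\ge(1-\varepsilon_j)f$, then both $f$ and $g$ lie in $W_{\varepsilon_j}(\mathcal F_j)$.

### 3.2 The characterization

**Theorem 3.2.** *For any $\mathcal F$ and $T$, the following are equivalent.*

*(a) $T$ is estimable with atoms.*

*(b) Some estimator converges in probability to $T(f)$ when the $n$ observations are i.i.d. from $(1-\varepsilon_n)F+\varepsilon_nR_n$, for every $f\in\mathcal F$, every nonnegative sequence $\varepsilon_n\to0$ and all probability measures $R_n$.*

*(c) There is a symmetric estimator $S$ such that $S(\mathcal U_n)\to T(f)$ almost surely under (1.1), for all $f,\pi,H$.*

*(d) $T$ is Huber stable.*

*These conditions are implied by the next one. They are equivalent to it when $\mathcal F$ is a countable union of uniformly integrable sets, for instance when each $f\in\mathcal F$ lies in some $L^p$ with $p>1$.*

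*(e) For every $\eta>0$ there are countably many weakly closed sets $\mathcal C_j$ of probability measures covering $\mathcal F$, and numbers $\varepsilon_j\in(0,1)$, such that $\operatorname{diam}T(\mathcal F\cap N_{\varepsilon_j}(\mathcal C_j))\le\eta$ for all $j$.*

The equivalence of (a) and (c) is the part of the wrapper principle that holds in full generality. Whenever any consistent estimator exists, there is a strongly consistent one that uses only the unrepeated observations. The underlying method must be chosen suitably, however, and sometimes no choice works.

Note that (a) concerns a single fixed data law, from which $f$ is identifiable. In (b), an adversary may choose a new contamination for every $n$.

## 4 Assumptions on the discrete component

Can a mild assumption on $H$ recover some of the lost functionals? Let $\tau_H(k)$ be the mass of $H$ outside its $k$ heaviest atoms.

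**Definition 4.1.** A nonempty family $\mathcal H$ of discrete distributions on $\mathcal X$ is a *tail class* if $H'\in\mathcal H$ whenever, for some $H\in\mathcal H$, we have $\tau_{H'}(k)\le\tau_H(k)$ for all large $k$.

A family $\mathcal H$ *has a rate* if there is a positive sequence $a_k\to0$ such that each $H\in\mathcal H$ satisfies $\tau_H(k)\le a_k$ for all $k\ge k_0(H)$.

The distributions of finite Shannon entropy have the rate $1/\log k$. Indeed, their ordered masses satisfy $p_i\le1/i$, so $\tau_H(k)\log k\le\sum_{i>k}p_i\log(1/p_i)\to0$. This family includes all finite supports and all polynomial tails.

The class of all discrete distributions has no rate. Neither does the tail class defined by "$\tau_H(k)\le e^{-k}$ for infinitely many $k$", as one sees by using successive, very long blocks of equal atoms.

**Theorem 4.2.** *Let $\mathcal F$ and $T$ be arbitrary.*

*(i) Suppose that $H$ is restricted to a family with a rate, or that $\pi$ is known. Then there is a sample size $m_n$, depending on the data only through $n$ and $|\mathcal U_n|$, with the following property. Every estimator of $T$ that is consistent without atoms is consistent under (1.1) when applied to the first $m_n$ entries of $\mathcal U_n$.*

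*(ii) Let $\mathcal H$ be a tail class with no rate, let $I\subseteq(0,1)$ be a nonempty open interval, and let $0\le\alpha<1/2$. Suppose that some estimator satisfies*

$$\limsup_{n\to\infty}\mathbb P\big(\rho(T_n,T(f))>\eta\big)\le\alpha\quad\text{for all }\eta>0,\ f\in\mathcal F,\ \pi\in I,\ H\in\mathcal H. \tag{4.1}$$

*Then $T$ is Huber stable, and so is estimable with no restriction on $\pi$ or $H$.*

Thus no tail assumption has an intermediate effect. Under any tail class, the estimable functionals are either all those estimable without atoms, or only the Huber stable ones. Similarly, knowing $\pi$ exactly restores everything, while knowing it to any fixed precision restores nothing.

## 5 Examples

Table 5.1 summarizes the consequences.

**Table 5.1.** Existence of a consistent estimator or test.

| Class | Target | No atoms | Countably many atoms |
|---|---|---|---|
| $\mathcal F_\infty$ | $\int\nu(f)$, $\nu$ continuous | always | iff $\nu(t)=O(t)$ as $t\to\infty$ |
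| $\mathcal F_\infty$ | entropy, mutual information, KL, $\chi^2$ | yes | no |
| $\mathcal F_\infty$ | Hellinger, total variation, Jensen–Shannon | yes | yes |
| convex, not a singleton | test of $f=f_0$ | yes | no |
| all densities | largest $c$ with $f\ge cf_0$ | yes | yes |
| Gaussian location | test of $\theta=0$ | yes | yes |
| Laplace location | test of $\theta=0$ | yes | no |

### 5.1 Entropy, mutual information and divergences

**Corollary 5.1.** *On $\mathcal F_\infty$, all the following functionals are estimable without atoms.*

*(i) For continuous $\nu:(0,\infty)\to\mathbb R$, the functional $\int\nu(f)$ is estimable with atoms if and only if $\limsup_{t\to\infty}|\nu(t)|/t<\infty$.*

*(ii) For $d=2$, the mutual information between the two coordinates is not estimable with atoms.*

*(iii) For convex $\xi:(0,\infty)\to\mathbb R$, the divergence $\int g\,\xi(f/g)$ is estimable from two independent mixed samples of size $n$ if and only if $\sup_{t>0}|\xi(t)|/(1+t)<\infty$.*

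In particular, the Rényi entropy of order $q>0$ is estimable with atoms exactly when $q<1$. Shannon entropy ($q=1$) is not.

The theorems of Saha and Ramdas take $\nu$ to be Lipschitz. For $\nu(t)=-t\log t$, this requires restricting the density values to a range specified in advance. The corollary shows that such prior information cannot simply be dropped in the mixed model, although it can for continuous data.

### 5.2 Tests and confidence intervals

**Corollary 5.2.** *Let $\mathcal F$ be convex and let $\alpha<1/2$.*

*(i) For any partition of $\mathcal F$ into two nonempty hypotheses, no test has asymptotic error probability at most $\alpha$ at every $(f,\pi,H)$.*

*(ii) For any nonconstant $T:\mathcal F\to\mathbb R$, no confidence intervals have both asymptotic coverage at least $1-\alpha$ and length tending to zero in probability at every $(f,\pi,H)$.*

No uniformity in $(f,\pi,H)$ is demanded here. The corollary applies to $\Sigma(s,L,B_0,B)$, where Saha and Ramdas prove asymptotic normality for finitely supported $H$. Inference based on that result cannot be extended to all countably supported $H$, even with a different estimator or a slower rate.

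### 5.3 Discontinuous functionals that survive

**Corollary 5.3.** *Fix a density $f_0$. On the class of all densities, the mixture proportion $T(f)=\sup\{c\ge0:f\ge cf_0\text{ a.e.}\}$ is estimable with atoms.*

This functional is $L^1$-discontinuous wherever it is positive. The one-sidedness of our condition therefore matters. In parametric models, it makes the answer depend on the tails and support of the density.

**Corollary 5.4.** *Let $\mathcal F=\{f(\cdot-\theta):\theta\in\mathbb R\}$, and regard a real-valued $T$ as a function of $\theta$. The functionals estimable with atoms are exactly:*

- *the pointwise limits of continuous functions, if $f$ is standard Gaussian;*
- *the left-continuous functions, if $f(x)=e^{-x}\mathbf 1\{x>0\}$;*
- *the continuous functions, if $f(x)=\tfrac12e^{-|x|}$.*

Our last example shows that Huber stability cannot be replaced in Theorem 3.2 by Huber continuity together with ordinary estimability.

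**Example 5.5.** Let $f_\theta$ be the $N(\theta,1)$ density, and let $\theta_2,\theta_3,\dots$ enumerate $\mathbb Q\cap[0,1]$ without repetition. Put

$$g_i=(1-1/i)f_{\theta_i}+(1/i)\mathbf 1_{[0,1]},\qquad \mathcal F=\{f_\theta:\theta\in[0,1]\}\cup\{g_i:i\ge2\},$$

with $T(f_\theta)=0$ and $T(g_i)=1$. The two hypotheses are disjoint, one weakly compact and the other countable. So $T$ is estimable without atoms by the Dembo–Peres theorem.

If one member of $\mathcal F$ dominates a positive multiple of another, their Gaussian means agree, as the tails show. Each mean belongs to at most two members, so $T$ is Huber continuous.

Now take any countable cover $(\mathcal F_j)$ of $\mathcal F$ and any $(\varepsilon_j)$. By Baire's theorem, some $\Theta_j=\{\theta:f_\theta\in\mathcal F_j\}$ is dense in an interval. Choose $\theta_i$ in that interval with $1/i\le\varepsilon_j$. Then $g_i$ is an $L^1$ limit of the densities $(1-1/i)f_\theta+(1/i)\mathbf 1_{[0,1]}$ with $\theta\in\Theta_j$. Hence $T$ takes both values on $W_{\varepsilon_j}(\mathcal F_j)$, and $T$ is not estimable with atoms.

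## 6 Conclusion and future work

We have characterized the functionals of the continuous component that can be consistently estimated from mixed data. Deleting ties never destroys the possibility of consistent estimation, but the atoms themselves can. Any common decay rate for the atom masses, however slow, removes the obstruction.

Our results concern consistency only. The general estimator in Theorem 3.2 is an existence construction, and the thinning in Theorem 4.2(i) discards most of the sample. It would be useful to find practical procedures and their rates. Assumptions on the locations of the atoms, and singular continuous components, also lie outside our results.

## A Mathematical details

Generate (1.1) from independent i.i.d. sequences $\Lambda_i\sim\mathrm{Ber}(\pi)$, $Z_i\sim H$ and $Y_i\sim F$. Set $X_i=Z_i$ if $\Lambda_i=1$, and otherwise let $X_i$ be the next unused $Y$.

Almost surely, the $Y_i$ are distinct and avoid the atoms of $H$. Thus $\mathcal U_n$ consists of $Y_1,\dots,Y_{c_n}$, where $c_n=\sum_{i\le n}(1-\Lambda_i)$, together with $k_n$ atoms seen once. These atoms, and the numbers $c_n$, $k_n$ and $u_n=c_n+k_n=|\mathcal U_n|$, are functions of $(\Lambda_i,Z_i)_i$.

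We use two elementary facts. First, for $\phi$ with values in $[0,1]$,

$$|P^m\phi-Q^m\phi|\le m\,\mathrm{TV}(P,Q). \tag{A.1}$$

Second, $\mathcal F$ is a separable metric space under the $L^1$ distance. Every family of open subsets therefore has a countable subfamily with the same union (the Lindelöf property).

For a finite nonnegative measure $A$ with total mass $|A|$, write

$$P_{f,A}=\frac{F+A}{1+|A|}.$$

For nonnegative $B$ we have $\mathrm{TV}(P_{f,A+B},P_{f,A})\le|B|$.

### A.1 Auxiliary lemmas

The first lemma is essentially in Saha and Ramdas (2025). We include the short proof.

**Lemma A.1.** *Almost surely, $k_n/n\to0$ and $u_n/n\to1-\pi$. Also, $\mathbb Ek_n/n\le k/n+\tau_H(k)$ for every $k$.*

*Proof.* The $k$ heaviest atoms contribute at most $k$ to $k_n$. The others contribute at most the number of $Z_1,\dots,Z_n$ that fall outside those $k$ atoms. Taking expectations gives the last claim. The strong law gives $\limsup k_n/n\le\tau_H(k)$ for every $k$, and $c_n/n\to1-\pi$. ∎

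The next two lemmas are used for necessity. The first says that, at a fixed sample size, finitely many atoms can imitate any added mass.

**Lemma A.2.** *Let $A,B$ be finite nonnegative measures and let $\phi:\mathcal X^m\to[0,1]$ be Borel. If $P^m_{f,A+B}\phi>\beta$, then $P^m_{f,A+B'}\phi>\beta$ for some finitely supported $B'\ge0$ with $|B'|=|B|$.*

*Proof.* Assume $B\neq0$. Let $B'=|B|M^{-1}\sum_{i\le M}\delta_{z_i}$, with the $z_i$ i.i.d. from $B/|B|$.

To sample $m$ points from $P_{f,A+B'}$, first draw $m$ independent uniform indices in $\{1,\dots,M\}$. Use the $j$th index if the $j$th observation comes from $B'$. The indices are distinct with probability at least $1-m^2/M$. Given that they are distinct, and averaging over the $z_i$, the sample has law $P_{f,A+B}^{\otimes m}$. Hence

$$\mathbb E\,P^m_{f,A+B'}\phi\ge P^m_{f,A+B}\phi-m^2/M.$$

For large $M$ this exceeds $\beta$, so some realization of $B'$ works. ∎

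The second says that an estimator which copes with atoms becomes robust to all small additions, once suitable atoms are present. Those atoms can be taken from a countable list that does not depend on $f$.

**Lemma A.3.** *Assume the hypotheses of Theorem 4.2(ii). Fix $\beta\in(\alpha,1/2)$ and an open set $O$ in the target space. Let $\phi_m$ be the conditional probability, given the $m$ observations, that $T_m\notin O$.*

*There is a countable family $\mathcal A$ of finitely supported nonnegative measures, each with $|A|/(1+|A|)\in I$, with the following property. For every $f\in\mathcal F$ with $T(f)\in O$, there are $A\in\mathcal A$ and an integer $l\ge1$ such that*

$$P^m_{f,A+B}\phi_m\le\beta\quad\text{for all }m\ge l\text{ and all measures }B\ge0\text{ with }|B|\le1/l. \tag{A.2}$$

*Proof.* **Step 1: the family $\mathcal A$.** Choose $c,\delta>0$ such that $a/(1+a)\in I$ for all $a\in[c,c+\delta]$. Fix $x_0\in\mathcal X$.

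Given a finitely supported $A$ and integers $m,l$, consider the sets

$$\{f\in\mathcal F:P^m_{f,A+B}\phi_m>\beta\},$$

indexed by finitely supported $B\ge0$ with $|B|\le1/l$. They are $L^1$-open by (A.1). Choose a countable set $\mathcal B(A,m,l)$ of indices $B$ that gives the same union.

Let $\mathcal A'$ be the smallest family that contains $c\delta_{x_0}$ and is closed under $A\mapsto A+B$ for all $m,l$ and $B\in\mathcal B(A,m,l)$. It is countable. Put

$$\mathcal A=\{A\in\mathcal A':|A|\le c+\delta\}=\{A_1,A_2,\dots\},$$

allowing repetitions in the enumeration.

Suppose, for a contradiction, that $T(f)\in O$ and that (A.2) fails for every $A\in\mathcal A$ and every $l$. By Lemma A.2 and the choice of $\mathcal B$, for all $i,l$ there are $m(i,l)\ge l$ and $B(i,l)\in\mathcal B(A_i,m(i,l),l)$ with

$$P^{m(i,l)}_{f,A_i+B(i,l)}\,\phi_{m(i,l)}>\beta. \tag{A.3}$$

**Step 2: using the absence of a rate.** Choose strictly increasing integers $D_l$ such that $A_i+B(i,l)$ has at most $D_l$ atoms for all $i\le l$. We claim that, for some $H^*\in\mathcal H$, the set

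$$\mathcal L=\{l:\tau_{H^*}(D_l)\ge2/(cl)\}$$

is infinite. Otherwise, since each $\tau_H$ is nonincreasing, the sequence defined by $a_k=2/(cl)$ for $D_l\le k<D_{l+1}$ would be a rate for $\mathcal H$.

**Step 3: one bad distribution.** Start from $C_0=c\delta_{x_0}$. Given $C_{r-1}=A_{i_r}$, choose $l_r\in\mathcal L$ with $l_r\ge\max(i_r,2/\delta)$ and, if $r\ge2$,

$$l_r\ge\max\Big(2l_{r-1},\ \frac{4m_{r-1}}{\beta-\alpha}\Big).$$

Set $m_r=m(i_r,l_r)$ and $C_r=C_{r-1}+B(i_r,l_r)$. Then $|C_r|\le c+2/l_1\le c+\delta$. So $C_r\in\mathcal A$, and the recursion continues.

The measures $C_r$ increase to a discrete measure $C$, with $|C-C_{r-1}|\le2/l_r$. The law $P_{f,C}$ has the form (1.1), with $H=C/|C|$ and $\pi=|C|/(1+|C|)\in I$.

We check that $H\in\mathcal H$. If $r\ge2$ and $D_{l_{r-1}}\le k<D_{l_r}$, then $C_{r-1}$ has at most $k$ atoms. Therefore

$$\tau_H(k)\le\frac{|C-C_{r-1}|}{|C|}\le\frac2{cl_r}\le\tau_{H^*}(D_{l_r})\le\tau_{H^*}(k).$$

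This covers all large $k$, and $\mathcal H$ is a tail class.

Finally, (A.1) and (A.3) give

$$P^{m_r}_{f,C}\phi_{m_r}>\beta-\frac{2m_r}{l_{r+1}}\ge\frac{\alpha+\beta}2>\alpha\quad\text{for every }r.$$

Since $m_r\to\infty$ and $O$ contains a ball around $T(f)$, this contradicts (4.1). ∎

The last two lemmas are used for sufficiency. A *$(u,k)$-sample from $f$* is a list of $u-k$ independent draws from $F$ together with $k$ arbitrary nonrandom points of $\mathcal X$.

**Lemma A.4.** *Given $\mathcal G\subseteq\mathcal F$ and $\varepsilon\in(0,1)$, there is a symmetric test with the following behavior on $(u,k)$-samples from $f$.*

*(i) If $f\in\mathcal G$ and $k\le\varepsilon u$, it rejects with probability at most $u^{-2}$.*

*(ii) If $f\in\mathcal F\setminus W_\varepsilon(\mathcal G)$, there are $\gamma>0$ and $u_0$, depending on $f$, such that it accepts with probability at most $u^{-2}$ whenever $u\ge u_0$ and $k\le\gamma u$.*

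*Proof.* If $W_\varepsilon(\mathcal G)=\mathcal F$, always accept. Otherwise, let $g\in\mathcal F\setminus W_\varepsilon(\mathcal G)$. By the definition of the topology, there are a Borel map $\Phi:\mathcal X^m\to[0,1]^r$ and $\delta>0$ such that $\|Q^m\Phi-G^m\Phi\|_\infty\ge2\delta$ for all $Q\in N_\varepsilon(\mathcal G)$.

By the Lindelöf property, we can choose a sequence of such tuples $(m_i,r_i,\Phi_i,\delta_i)$, with centers $v_i=G_i^{m_i}\Phi_i$, so that:

- every $Q\in N_\varepsilon(\mathcal G)$ satisfies $\|Q^{m_i}\Phi_i-v_i\|_\infty\ge2\delta_i$ for all $i$;
- every $f\in\mathcal F\setminus W_\varepsilon(\mathcal G)$ satisfies $\|F^{m_i}\Phi_i-v_i\|_\infty<\delta_i/2$ for some $i$.

Let $\hat Q$ be the empirical measure of a $(u,k)$-sample, and let $Q=\mathbb E\hat Q$. Then $Q\ge(1-k/u)F$.

For $\phi:\mathcal X^m\to[0,1]$, expand $\mathbb E\hat Q^m\phi$ and $Q^m\phi$ as averages over $m$-tuples of sample indices. Terms with distinct indices agree, so the two differ by at most $m^2/u$. Changing one observation changes $\hat Q^m\phi$ by at most $m/u$. The bounded differences inequality therefore gives

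$$\mathbb P\big(|\hat Q^m\phi-\mathbb E\hat Q^m\phi|>t\big)\le2e^{-2ut^2/m^2}.$$

Let $M(u)$ be the largest $M\in\{0,\dots,u\}$ such that

$$\frac{m_i^2}{u}\le\frac{\delta_i}8\ \text{ for all }i\le M,\qquad\sum_{i\le M}2r_i\,e^{-u\delta_i^2/(32m_i^2)}\le u^{-2}.$$

Then $M(u)\to\infty$. With probability at least $1-u^{-2}$,

$$\|\hat Q^{m_i}\Phi_i-Q^{m_i}\Phi_i\|_\infty\le\delta_i/4\quad\text{for all }i\le M(u). \tag{A.4}$$

The test rejects if $\|\hat Q^{m_i}\Phi_i-v_i\|_\infty<\delta_i$ for some $i\le M(u)$.

In case (i), $Q\in N_\varepsilon(\mathcal G)$, so the test accepts on the event (A.4).

In case (ii), choose $i$ with $\|F^{m_i}\Phi_i-v_i\|_\infty<\delta_i/2$. Take $\gamma=\delta_i/(4m_i)$, and take $u_0$ such that $M(u)\ge i$ for all $u\ge u_0$. By (A.1), $\|Q^{m_i}\Phi_i-F^{m_i}\Phi_i\|_\infty\le\delta_i/4$. So the test rejects on the event (A.4). ∎

**Lemma A.5.** *Let $\mathcal F_j\subseteq\mathcal F$ and $\varepsilon_j\in(0,1)$ for $j\ge1$, and write $W_j=W_{\varepsilon_j}(\mathcal F_j)$. There is a symmetric estimator $\hat g$, taking countably many values in $\mathcal F$, such that the following hold whenever $f\in\mathcal F_j$.*

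*(i) There are $\gamma>0$ and $u_0$ such that $\mathbb P(\hat g\notin W_j)\le ju^{-2}$ for every $(u,k)$-sample from $f$ with $u\ge u_0$ and $k\le\gamma u$.*

*(ii) Under (1.1), almost surely $\hat g(\mathcal U_n)\in W_j$ for all large $n$.*

*Proof.* For a finite set $E$ of indices, put $W_E=\mathcal F\cap\bigcap_{i\in E}W_i$. Fix $g_E\in W_E$ whenever this set is nonempty.

Given $u$ observations, run the test of Lemma A.4 for each $(\mathcal F_i,\varepsilon_i)$ with $i\le u$. Let $E_J$ be the set of indices $i\le J$ whose test accepts. Let $\hat J$ be the largest $J\in\{0,\dots,u\}$ with $W_{E_J}\ne\emptyset$, and output $\hat g=g_{E_{\hat J}}$. This is a function of finitely many test outcomes, so it is measurable.

Let $f\in\mathcal F_j$, with $u\ge j$ large enough and $k/u$ small enough. With probability at least $1-ju^{-2}$, test $j$ accepts and every test $i<j$ with $f\notin W_i$ rejects. On this event $f\in W_{E_j}$. Hence $\hat J\ge j$ and $j\in E_{\hat J}$, so $\hat g\in W_j$. This proves (i).

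For (ii), condition on $(\Lambda_i,Z_i)_i$. Then $\mathcal U_n$ is a $(u_n,k_n)$-sample. By Lemma A.1, part (i) applies for all large $n$, and the bounds $ju_n^{-2}$ are summable. The Borel–Cantelli lemma completes the proof. ∎

### A.2 Proofs of results stated in the main paper

#### A.2.1 Proof of Theorem 4.2

**Part (i).** If the family has rate $(a_k)$, let $b_n=n^{-1/2}+a_{\lfloor\sqrt n\rfloor}$. Lemma A.1 gives $\mathbb Ek_n/n\le b_n$ for all large $n$.

If $\pi$ is known, let $b_n=n^{-1/2}+|u_n/n-(1-\pi)|$. Here we use $k_n=u_n-c_n$ and $c_n/n=1-\pi+O_P(n^{-1/2})$.

In both cases $b_n\to0$ almost surely and $k_n/n=O_P(b_n)$. Set $m_n=\min(u_n,\lceil b_n^{-1/2}\rceil)$.

By exchangeability, given $(c_n,k_n)$, the positions of the atoms within $\mathcal U_n$ form a uniformly random subset. The conditional probability that the first $m_n$ entries include an atom is thus at most $m_nk_n/(u_n\vee1)=O_P(\sqrt{b_n})$. By bounded convergence, these entries equal $Y_1,\dots,Y_{m_n}$ with probability tending to one.

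Finally, $m_n\to\infty$ almost surely, and $m_n$ is independent of $(Y_i)$. So any estimator that is consistent without atoms converges in probability to $T(f)$ when applied to $Y_1,\dots,Y_{m_n}$.

**Part (ii).** We prove Huber stability. Estimability then follows from the implication (d) ⇒ (c) below.

Fix $\eta>0$ and $\beta\in(\alpha,1/2)$. Cover the target space by countably many open balls $O$ of radius $\eta/2$. For each $O$, take $\phi_m$ and $\mathcal A$ from Lemma A.3. Consider the countably many triples $(O,A,l)$ with $A\in\mathcal A$ and

$$\pi_{A,l}:=\frac{|A|}{1+1/l+|A|}\in I.$$

Let $\mathcal F_{O,A,l}$ be the set of $f\in\mathcal F$ that satisfy (A.2). These sets cover $\mathcal F$, because (A.2) persists when $l$ increases and $\pi_{A,l}\in I$ for all large $l$.

Fix a triple. Put $\varepsilon=1/(l+1)$, $\pi=\pi_{A,l}$ and $H=A/|A|$. Being finitely supported, $H$ belongs to every tail class.

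Suppose that $Q\ge(1-\varepsilon)F$ with $f\in\mathcal F_{O,A,l}$. Then $B=(1+1/l)Q-F$ is a nonnegative measure of mass $1/l$, and $P_{f,A+B}=(1-\pi)Q+\pi H$. Hence

$$\big((1-\pi)Q+\pi H\big)^m\phi_m\le\beta\quad\text{for all }m\ge l\text{ and }Q\in N_\varepsilon(\mathcal F_{O,A,l}). \tag{A.5}$$

The left side equals $Q^m\psi_m$. Here $\psi_m$ is the expectation of $\phi_m$ after each argument is independently replaced, with probability $\pi$, by a draw from $H$. The left side is therefore continuous in $Q$, and (A.5) extends to every $g\in W_\varepsilon(\mathcal F_{O,A,l})$.

Under $(1-\pi)G+\pi H$ we thus have $\mathbb P(T_m\in O)\ge1-\beta>\alpha$ for all $m\ge l$. By (4.1), $T(g)$ must lie in $\overline O$. So $T(W_\varepsilon(\mathcal F_{O,A,l}))$ has diameter at most $\eta$. ∎

#### A.2.2 Proof of Theorem 3.2

**(c) ⇒ (a)** is immediate.

**(a) ⇒ (d)** is the case of the preceding argument in which $\mathcal H$ contains all discrete distributions and $\alpha=0$.

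**(d) ⇒ (b) and (c).** Merge the covers for $\eta=1,1/2,1/3,\dots$ into one sequence $(\mathcal F_j,\varepsilon_j)$. Let $S=T(\hat g)$, with $\hat g$ from Lemma A.5. For every $f$ and every $\eta>0$, some $j$ has $f\in\mathcal F_j\subseteq W_j$ and $\operatorname{diam}T(W_j)\le\eta$. Lemma A.5(ii) now gives (c).

For (b), condition on the positions and values of the observations drawn from $R_n$. Their number is $o_P(n)$, so Lemma A.5(i) applies with probability tending to one.

**(b) ⇒ (d).** Take balls $O$ as in A.2.1, and define $\phi_m$ from the estimator in (b). For $l\ge2$, let

$$\mathcal F_{O,l}=\{f\in\mathcal F:Q^m\phi_m\le1/4\text{ for all }m\ge l\text{ and all }Q\ge(1-1/l)F\}.$$

If $T(f)\in O$, then $f$ lies in some $\mathcal F_{O,l}$. Otherwise the violating measures $Q$ would contradict (b) along a subsequence of sample sizes. So these sets cover $\mathcal F$.

By continuity, every $g\in W_{1/l}(\mathcal F_{O,l})$ satisfies $G^m\phi_m\le1/4$ for all $m\ge l$. Applying (b) with $\varepsilon_n=0$ gives $T(g)\in\overline O$.

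**(e) ⇒ (d).** We first show that $N_\varepsilon(\mathcal C)$ is weakly closed whenever $\mathcal C$ is. Suppose that $Q_i\to Q$ weakly and $Q_i\ge(1-\varepsilon)P_i$ with $P_i\in\mathcal C$. Then $(P_i)$ is tight. Any subsequential limit $P$ lies in $\mathcal C$ and satisfies $Q\ge(1-\varepsilon)P$.

Weakly closed sets are closed in the Le Cam–Schwartz topology. So the sets $\mathcal F_j=\mathcal F\cap\mathcal C_j$ satisfy Definition 3.1.

**(d) ⇒ (e), under the integrability assumption.** By splitting the pieces, we may assume that each $\mathcal F_j$ is uniformly integrable, meaning that $\sup_{f\in\mathcal F_j}\int_{f>M}f\to0$ as $M\to\infty$. Let $\mathcal C_j$ be its weak closure. It suffices to show that $\mathcal F\cap N_{\varepsilon_j}(\mathcal C_j)\subseteq W_{\varepsilon_j}(\mathcal F_j)$.

Let $G=(1-\varepsilon_j)P+\varepsilon_jR$, where $F_i\to P$ weakly and $f_i\in\mathcal F_j$. For each $m$, the densities $f_i^{\otimes m}$ are tight. They are also uniformly integrable, since

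$$\int_{f_i^{\otimes m}>M^m}f_i^{\otimes m}\le m\int_{f_i>M}f_i.$$

By the Dunford–Pettis theorem, they are relatively weakly compact in $L^1$. Their only possible limit is $P^{\otimes m}$, so $F_i^m\phi\to P^m\phi$ for every bounded Borel $\phi$.

Expanding the product measure and integrating out the $R$-coordinates shows that $(1-\varepsilon_j)F_i+\varepsilon_jR\to G$ in the Le Cam–Schwartz topology. This is the required inclusion. ∎

#### A.2.3 Proof of Theorem 2.2

Necessity follows from Theorem 3.2, since Huber stability implies Huber continuity. For the remaining claims, it suffices to find an $\mathcal F$-valued $\hat f_n$ such that, almost surely,

$$\text{for every }\varepsilon>0,\quad\hat f_n\ge(1-\varepsilon)f\quad\text{for all large }n. \tag{A.6}$$

Let $w$ range over a countable uniformly dense subset of $C([0,1]^d)$, and let $l\ge2$ be an integer. Apply Lemma A.5 to the pieces

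$$\mathcal F_{w,l}=\{f\in\mathcal F:(1-1/l)f\ge w\}$$

with radii $1/l$. Every $Q\in N_{1/l}(\mathcal F_{w,l})$ satisfies $Q(E)\ge\int_Ew$ for all Borel $E$. This condition is closed, so every $g\in W_{1/l}(\mathcal F_{w,l})$ satisfies $g\ge w$.

Given $f$ and $\varepsilon$, choose $l$ with $1/l<\varepsilon$. Since $\min f>0$, some $w$ satisfies $(1-\varepsilon)f\le w\le(1-1/l)f$. Lemma A.5(ii) then gives (A.6) for $\hat f_n=\hat g(\mathcal U_n)$.

Now consider the KDE (2.1), which takes values in $\mathcal F_\infty$. Let $\tilde f_n=c_n^{-1}\sum_{i\le c_n}K_{h_n}(\cdot,Y_i)$, and condition on $(\Lambda_i)$. The mean of $\tilde f_n$ is the Gaussian smoothing of the even, 2-periodic extension of $f$. It converges uniformly to $f$.

For $h\le1$ we have $K_h\le Ch^{-d}$, $|\nabla_xK_h|\le Ch^{-d-1}$ and $\operatorname{Var}K_h(x,Y_1)\le C\|f\|_\infty h^{-d}$. For fixed $t>0$ and large $n$, Bernstein's inequality bounds the probability of a deviation $t$ at any one point by $2\exp(-a\,nh_n^d)$, for some $a=a(t,f,\pi)>0$. A union bound over a grid of mesh $n^{-3}$, the gradient bound and the Borel–Cantelli lemma give

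$$\|\tilde f_n-f\|_\infty\to0\quad\text{almost surely}. \tag{A.7}$$

The kernel is positive, so $\hat f_n\ge(c_n/u_n)\tilde f_n$. Since $c_n/u_n\to1$ by Lemma A.1, (A.6) follows. Finally, $T(\hat f_n)$ is measurable, because Huber continuity on this class implies continuity in the uniform norm. ∎

#### A.2.4 Proof of Corollary 5.1

Without atoms, the plug-in estimators are consistent by (A.7) and the positivity of the densities. With atoms, we use Theorem 2.2.

**(i)** Suppose that $\nu(t)=O(t)$ at infinity, and let $g_i\ge(1-\varepsilon_i)f$ with $\varepsilon_i\to0$. Then $g_i\to f$ in $L^1$, and eventually $g_i\ge\frac12\min f$. Thus $|\nu(g_i)|\le Cg_i$, and Vitali's theorem gives $\int\nu(g_i)\to\int\nu(f)$.

Conversely, suppose that $t_i\to\infty$ and $|\nu(t_i)|/t_i\to\infty$. Put

$$v_i=\frac1{|\nu(t_i)|},\qquad\varepsilon_i=\frac{(t_i-1)v_i}{1-v_i}\to0.$$

For large $i$, let $g_i$ equal $t_i$ on an interior cube of volume $v_i$, and $1-\varepsilon_i$ elsewhere. This is a density, and $|\int\nu(g_i)-\nu(1)|\to1$.

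Mollifying the indicator of the small cube gives a member of $\mathcal F_\infty$ with values in $[1-\varepsilon_i,t_i]$. By dominated convergence, the change in the integral can be made arbitrarily small. So Huber continuity fails at $f\equiv1$.

**(ii)** Let $g(x,y)=1-\varepsilon+\varepsilon\kappa(x-y)$, where $\kappa\ge0$ is smooth and 1-periodic with $\int_0^1\kappa=1$. Both marginals are uniform. Since $t\log t$ is superadditive, the mutual information is

$$\int g\log g\ge\varepsilon\int_0^1\kappa\log\kappa-\log2.$$

For every $\varepsilon\in(0,1)$ this is unbounded as $\kappa$ varies. So Huber continuity again fails at $f\equiv1$.

**(iii)** A two-sample estimator gives a one-sample estimator if either sample is simulated from the uniform law. Applying (i) to $\nu(t)=\xi(t)$ and to $\nu(t)=t\xi(1/t)$ gives the stated bound.

Conversely, the bound gives $|g\,\xi(f/g)|\le C(f+g)$. The two wrapped KDEs converge in $L^1$ almost surely, by (A.6). Their plug-in is therefore consistent by Vitali's theorem. ∎

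#### A.2.5 Proof of Corollary 5.2

**(i)** By Theorem 4.2(ii), such a test would make the indicator of one hypothesis Huber continuous. Take $f_0$ and $f_1$ in different hypotheses, and let $f_t=(1-t)f_0+tf_1$. For each $t\in[0,1]$ and $\varepsilon>0$, we have $f_{t'}\ge(1-\varepsilon)f_t$ for all $t'\in[0,1]$ close enough to $t$. The indicator would then be a continuous, nonconstant, $\{0,1\}$-valued function on $[0,1]$, which is impossible.

**(ii)** Let $t$ be a value of $T$. Accept the hypothesis $T(f)=t$ when the interval contains $t$. If $T(f)=t$, an error requires noncoverage. If $T(f)\ne t$, it requires noncoverage or a length of at least $|T(f)-t|$. The asymptotic error probability is thus at most $\alpha$ everywhere, contradicting (i). ∎

#### A.2.6 Proof of Corollary 5.3

Fix $\eta>0$. Take rationals $0\le a<b\le a+\eta$ and $\varepsilon\in(0,1)$, and a finite union $E$ of rational boxes. Consider the piece

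$$\mathcal G=\{f:(1-\varepsilon)f\ge af_0,\ \ F(E)+\varepsilon\le bF_0(E)\}.$$

These countably many pieces cover all densities. Indeed, given $f$, choose $b>T(f)$, and choose $a<T(f)$, or $a=0$ if $T(f)=0$. Some Borel set $E$ satisfies $F(E)<bF_0(E)$, and by approximation so does a finite union of rational boxes. Then $f\in\mathcal G$ for small $\varepsilon$.

If $\mathcal G$ is nonempty, then $F_0(E)>0$. Every $Q\in N_\varepsilon(\mathcal G)$ satisfies the closed conditions $Q\ge aF_0$ and $Q(E)\le bF_0(E)$. Hence $a\le T\le b$ on $W_\varepsilon(\mathcal G)$, and $T$ is Huber stable. ∎

#### A.2.7 Proof of Corollary 5.4

Write $f_\theta=f(\cdot-\theta)$ and $\delta=-\log(1-\varepsilon)$. The inequality $f_{\theta'}\ge(1-\varepsilon)f_\theta$ is equivalent to:

- $\theta'=\theta$ in the Gaussian family;
- $\theta'\in[\theta-\delta,\theta]$ in the exponential family;
- $|\theta'-\theta|\le\delta$ in the Laplace family.

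Huber continuity gives necessity in the last two cases. In the Gaussian case, $\arctan T(\theta)$ is the pointwise limit of the continuous functions $\mathbb E_\theta\arctan T_n$, computed with $\pi=0$. Applying $\tan$ gives necessity there.

For sufficiency we verify condition (e). Compact sets of parameters give weakly closed sets of laws.

*Gaussian.* If $T$ is a pointwise limit of continuous functions, the preimage of every open interval is $F_\sigma$, and hence a countable union of compact sets. Use these compact sets for countably many intervals of length $\eta$ covering $\mathbb R$, with $\varepsilon_j=1/2$.

*Laplace.* Use all rational intervals $[a,b]$ and rational $\delta>0$ such that $\operatorname{diam}T([a-\delta,b+\delta])\le\eta$. By continuity, these intervals cover $\mathbb R$.

*Exponential.* For each $\theta$, choose $\delta_\theta>0$ with $\operatorname{diam}T([\theta-\delta_\theta,\theta])\le\eta$. Let $O=\bigcup_\theta(\theta-\delta_\theta,\theta)$. This set is covered by the rational intervals $[a,b]$ for which $\operatorname{diam}T([a-\delta,b])\le\eta$ for some rational $\delta>0$.

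The intervals $(\theta-\delta_\theta,\theta)$ with $\theta\notin O$ are pairwise disjoint, so $\mathbb R\setminus O$ is countable. Cover it by the singletons $\{\theta\}$, with $\delta=\delta_\theta$. ∎
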